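# Hidden Cutoffs Leak: Row-Locality in Private Mean-Shift Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Private mean-shift learning maintains an outlier matrix that is updated without noise and never released. The recent DP-RoLL method can do so because it thresholds each row separately. We ask whether this row-locality is necessary. If the row-wise penalty is replaced by a budget of $s$ outliers, the noise required for privacy grows by a factor of order $s$ within $\mathcal O(\log s)$ iterations, even if only the final model is released. The sensitivity grows at rate $2$ for squared loss and at the golden ratio for logistic loss. With two or more responses, row-separable seminorms are the only seminorm penalties that never amplify a perturbation. With one response, sorted-$\ell_1$ penalties are an exception. For their multivariate version we determine the exact polynomial exponent of the sensitivity, which is positive precisely when the step size is below $1-1/\sqrt2$.

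## 1 Introduction

Medical and financial datasets often record several outcomes per person, and some of the records may be corrupted. Mean-shift models handle the corruption by giving each record its own correction (She & Owen, 2011; She & Chen, 2017). With responses $Y\in\mathbb R^{n\times m}$ and design $X\in\mathbb R^{n\times p}$, one solves

$$\min_{\operatorname{rank}(B)\le r,\ C}\ l(XB+C;Y)+H(C),$$

where the regularizer $H$ makes most rows of $C$ zero.

DP-RoLL (Anonymous, 2027) makes this approach differentially private (DP) by perturbing only the gradient in $B$. Its regularizer charges a fixed price for each nonzero row of $C$. Given the released iterates, one record therefore affects only its own row. Remark 1 of that paper notes that the constraint $\|C\|_{2,0}\le s$ would make the cutoff depend on the data and complicate the analysis.

Does coupling the rows only complicate the proof, or does it destroy privacy? The question matters because coupled regularizers are useful. An outlier budget needs no knowledge of the noise scale (She et al., 2022), and sorted-$\ell_1$ penalties adapt to the number of outliers (Thompson, 2020). Existing results also give grounds for optimism, since repeatedly deleting the highest-scoring records has no additional privacy cost (Modi et al., 2026).

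We show that coupling does destroy privacy when the hidden rows carry information between iterations. Our *contributions* are: 1) For the outlier budget, we determine the necessary and sufficient noise up to constants, and the exact growth rate of the sensitivity for squared and logistic loss. 2) We characterize the seminorms that never amplify perturbations of multivariate responses. 3) For group sorted-$\ell_1$ penalties, we find a phase transition in the step size and the exact exponent of the sensitivity.

**Notations.** The rows of $C$ are $c_i$, and $\|\cdot\|$ is the Euclidean norm. We write $\|C\|_{2,\alpha}$ for the $\ell_\alpha$ norm of the vector of row norms, $\|C\|_{2,0}$ for the number of nonzero rows, and $\|c\|_{(i)}$ for the $i$-th largest row norm. Let $\operatorname{prox}_H(U)=\arg\min_C\{\|C-U\|_F^2/2+H(C)\}$. The standard normal distribution function is $\Phi$, and $\varphi=(1+\sqrt5)/2$.

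## 2 Related Work

**Data-Dependent Cutoffs under Privacy.** Liu et al. (2021) prove that their iterative outlier filter keeps neighboring datasets neighboring. Modi et al. (2026) prove a similar statement for top-$k$ filtering inside DP-SGD. Both procedures delete records permanently. In mean-shift learning a flagged record can return, and its score depends on whether it was flagged before. Their arguments do not cover this feedback.

**Leakage through Coupled Records.** Deduplication and other preprocessing can weaken privacy guarantees (Debenedetti et al., 2024; Hu et al., 2024), as can quantization shared across a batch (Zhang et al., 2026). Tramèr et al. (2022) use poisoned records to expose other records. Steinke et al. (2024) and Annamalai (2024) design regularizers or losses that make a last iterate leak. Our attack uses ordinary least squares, and the leakage builds up from a rule that disturbs only one extra row when applied once.

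**Contraction of Proximal Maps.** Sorted-$\ell_1$ (SLOPE) penalties and their group version are studied by Bogdan et al. (2015) and Brzyski et al. (2019). We use the invariance criterion of Brezis (1973) in the two-point form familiar from nonlinear Dirichlet forms (Barthélemy, 1996; Cipriani & Grillo, 2003). The scalar part of our characterization is close to that theory and to the theory of Lovász extensions (Bach, 2013), and we include it for contrast. To our knowledge, the multivariate part and the phase transition are new.

Appendix A summarizes the comparison.

## 3 Hidden-Update Framework

Datasets $D=\{(x_i,y_i)\}_{i=1}^n$ and $D'$ are adjacent if they differ in one record. The loss is a sum over records. We use the iteration of DP-RoLL, with its factor $\sqrt n$ absorbed into $C$ and a general thresholding map $\mathcal T$. Starting from $C^{(0)}=0$ and a public $B^{(0)}$, for $0\le t<T$ set

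$$g_i^{(t)}=\nabla l\big(B^{(t)\top}x_i+c_i^{(t)};y_i\big),\qquad q_t(D)=\sum_{i=1}^n\operatorname{clip}\big(x_ig_i^{(t)\top}\big),$$

$$B^{(t+1)}=\mathcal P_r\Big(B^{(t)}-\frac{q_t(D)+N^{(t)}}{\rho}\Big),\qquad C^{(t+1)}=\mathcal T\big(C^{(t)}-\gamma G^{(t)}\big).\tag{1}$$

Here $G^{(t)}$ has rows $g_i^{(t)}$, and $\gamma=n/\rho$. The map $\operatorname{clip}$ projects onto the Frobenius ball of radius $C_B$, and $\mathcal P_r$ projects onto rank at most $r$. The noise matrices have independent $\mathcal N(0,\sigma^2)$ entries. Only the $B$-iterates are released.

For squared loss, DP-RoLL's convergence analysis requires

$$\rho>n+\|X\|_{\rm op}^2,\tag{2}$$

so $\gamma\in(0,1)$. For logistic loss the corresponding range is $\gamma\in(0,4)$. With $\theta=1-\gamma$ and $R^{(t)}=Y-XB^{(t)}$, the hidden update for squared loss is

$$C^{(t+1)}=\mathcal T\big(\theta C^{(t)}+\gamma R^{(t)}\big).\tag{3}$$

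A dataset and a history $B^{(0)},\dots,B^{(t)}$ determine $q_t$. Define the sensitivity

$$\Delta_t=\sup\|q_t(D)-q_t(D')\|_F,$$

where the supremum is over adjacent datasets and common histories of rank at most $r$. We write $\Delta_t(L)$ when the features are restricted to $\|x_i\|\le L$. Every row-wise $\mathcal T$ has $\Delta_t\le2C_B$, so noise of order $C_B\sqrt T$ suffices for fixed privacy parameters.

**Remark 1 (Two kinds of coupling).** The budget $\|C\|_{2,0}\le s$ corresponds to $\mathcal T=\mathcal H_s$, which keeps the $s$ rows of largest norm, with ties broken by index. A convex penalty corresponds to $\mathcal T=\operatorname{prox}_{\gamma H}$. In the convex case (3) contracts in Frobenius norm. However, $q_t$ adds up the rows, so the norm relevant to privacy is $\|\cdot\|_{2,1}$, which can be $\sqrt n$ times larger.

## 4 Theoretical Analysis

We first treat the outlier budget, then general seminorms, and finally sorted penalties. Proofs are in Appendix B.

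### 4.1 Privacy Cost of an Outlier Budget

Let $w_t=\min\{2^t,s\}$ and $W=(\sum_{t<T}w_t^2)^{1/2}$.

**Theorem 2.** *Let $\mathcal T=\mathcal H_s$.*

*(i) For every loss, $\Delta_t\le6C_Bw_t$. The released sequence satisfies $\xi$-zero-concentrated DP (zCDP) with $\xi=18C_B^2W^2/\sigma^2$.*

*(ii) Consider squared loss with $\gamma\in(0,1)$, $m=1$, $B^{(0)}=0$, $s\ge2$, $T\ge3$ and $p=T+4$. There is a constant $A$, depending only on $\gamma$, with the following property. If $\zeta\in(0,1/2)$ and*

$$n\ge AT^4\Big(s+\frac{\sigma}{C_B}\sqrt{\log(T/\zeta)}\Big),\tag{4}$$

*then there are adjacent datasets that a test on the released sequence distinguishes with both error probabilities at most*

$$\Phi\big(-C_BW/(10\sigma)\big)+\zeta.$$

*If $T\ge2\lceil\log_2s\rceil$, a test on $B^{(T)}$ alone has both error probabilities at most*

$$\Phi\big(-C_Bs\sqrt T/(36\sigma)\big)+\zeta.$$

*The datasets satisfy (2) and $\|x_i\|\le AT^2$. They differ only in the response of one record whose feature vector is zero.*

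The exposed record never contributes to the gradient in $B$. It is revealed entirely through the other rows.

To see that the two parts match, fix $\epsilon\le1$ and $0<\delta\le0.1$, and let $n\ge2AsT^5$. Under $(\epsilon,\delta)$-DP, every test has an error probability of at least $(1-\delta)/(1+e^\epsilon)>0.24$. Since $\Phi(-1)+0.05<0.21$, part (ii) rules out every $\sigma\le C_BW/10$. The necessary and sufficient noise is therefore

$$\sigma\asymp C_B\Big(\sum_{t<T}\min\{2^t,s\}^2\Big)^{1/2}.$$

For $T\ge2\lceil\log_2s\rceil$ this is of order $s$ times the noise of DP-RoLL, and hiding the intermediate iterates does not help. One may take $T\asymp\log n$ and $s\asymp n/\log^5n$. The required noise is then within logarithmic factors of $nC_B$, the largest possible norm of the whole query.

The growth rate depends on the loss. Doubling uses hidden rows that change sign, which cannot happen in multi-label classification.

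**Theorem 3.** *Let $\mathcal T=\mathcal H_s$ and $l(z;y)=\sum_{j=1}^m\{\log(1+e^{z_j})-y_jz_j\}$ with $y\in\{0,1\}^m$. If $\gamma\in(0,4)$, $n\ge2s$, $t\ge1$ and $p\ge t+2$, then, with universal constants,*

$$\gamma\,C_B\min\{\varphi^t,s\}\lesssim\Delta_t\lesssim C_B\min\{\varphi^t,s\}.$$

### 4.2 Characterization of Non-amplifying Penalties

Fix $\gamma\in(0,1)$. We call a seminorm $H$ on $\mathbb R^{n\times m}$ *non-amplifying* if any two runs of (3) with $\mathcal T=\operatorname{prox}_{\gamma H}$, driven by arbitrary residual sequences, satisfy

$$\|C^{(t)}-C'^{(t)}\|_{2,1}\le\max_{\tau<t}\|R^{(\tau)}-R'^{(\tau)}\|_{2,1}\qquad\text{for all }t\ge1.$$

Such a penalty may spread one record's influence over many rows, but it cannot increase the total.

**Theorem 4.** *(i) If $m\ge2$, a seminorm $H$ is non-amplifying if and only if $H(C)=\sum_iH_i(c_i)$ for seminorms $H_i$ on $\mathbb R^m$.*

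*(ii) If $m=1$, a seminorm invariant under permutations and sign changes is non-amplifying if and only if $H(c)=\sum_i\lambda_i|c|_{(i)}$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$.*

Part (i) assumes neither symmetry nor smoothness. With multivariate responses, every seminorm that couples rows amplifies some perturbation. The next result measures how large the amplification can become.

### 4.3 Phase Transition for Sorted Penalties

For $\alpha\in[1,2]$ define

$$\kappa_\alpha=\sup_{K\ge1}\ \sup_{f,g\in\mathbb R^K}\left(\frac{\sum_i(\bar f^2+g_i^2)^{\alpha/2}}{\sum_i(f_i^2+g_i^2)^{\alpha/2}}\right)^{1/\alpha},\qquad\bar f=\frac1K\sum_if_i,\tag{5}$$

where $(f,g)\neq0$. By Lemma B.3, $\kappa_\alpha$ decreases continuously and strictly from $\sqrt2$ to $1$. Let $\gamma_*=1-1/\sqrt2$. For $\gamma\ge\gamma_*$ set $\beta(\gamma)=0$. For $\gamma<\gamma_*$ set $\beta(\gamma)=1-1/\alpha$, where $\alpha$ solves $(1-\gamma)\kappa_\alpha=1$.

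**Theorem 5.** *Consider squared loss, $\gamma\in(0,1)$ and $\mathcal T=\operatorname{prox}_{\gamma H}$, where $H(C)=\sum_i\lambda_i\|c\|_{(i)}$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$.*

*(i) If $m=1$, then $\Delta_t(L)\le2C_B+L\lambda_1$ for all $t$.*

*(ii) For all $m$ and $t$, and every $\alpha\in[1,2]$ with $\theta\kappa_\alpha<1$,*

$$\Delta_t(L)\le2C_B+\frac{\gamma L\lambda_1}{1-\theta\kappa_\alpha}\,n^{1-1/\alpha}.$$

*(iii) Fix $m,r\ge2$, $\gamma$, $L$, $C_B$ and $\lambda_0\ge0$, and let $\lambda_i=\lambda_0+\sqrt{\log(en/i)}$. As $n\to\infty$,*

$$\sup_{t,p}\Delta_t(L)=n^{\beta(\gamma)+o(1)}.$$

*Every exponent below $\beta(\gamma)$ is attained with $t,p=\mathcal O(\log n)$.*

Suppose that $C_B\ge L\lambda_1$, so that residuals below the largest threshold are not clipped. With one response, the sorted penalty then needs at most $1.5$ times the noise of DP-RoLL, although its cutoffs depend on the data. With several responses, the factor is constant for $\gamma>\gamma_*$. Below $\gamma_*$ the sensitivity is polynomial in $n$, with $\beta(\gamma)\to1/2$ as $\gamma\to0$. Condition (2) forces $\gamma<\gamma_*$ whenever $\|X\|_{\rm op}^2\ge(1+\sqrt2)n$.

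**Remark 6 (Removing the memory).** For squared loss, one can use step size $1$ for $C$ while keeping step size $1/\rho$ for $B$. Then $\theta=0$ in (3). The proofs give $\Delta_t\le4C_B$ for the budget and $\Delta_t(L)\le2C_B+L\lambda_1$ for sorted penalties. For these rules, the growth requires both coupling and memory.

## 5 Conclusion

Row-locality is a substantive part of DP-RoLL's privacy guarantee. Replacing its penalty by a budget of $s$ outliers multiplies the required noise by order $s$, and convexity alone does not prevent amplification. Our lower bounds use constructed data, and we make no claim about typical data or estimation accuracy. Theorem 2 attacks the actual output distribution. The lower bounds in Theorems 3 and 5 concern the worst-case sensitivity used to calibrate the noise, and matching attacks for those two cases remain open.

## A Comparison with Related Work

| Work | Hidden rule | Growth of one record's influence |
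|---|---|---|
| Liu et al. (2021); Modi et al. (2026) | Rank-based permanent deletion | None |
| DP-RoLL | Fixed row-wise threshold | None |
| Theorem 2 | Budget, squared loss | $\min\{2^t,s\}$ |
| Theorem 3 | Budget, logistic loss | $\min\{\varphi^t,s\}$ |
| Theorem 5 | Sorted penalty, $m=1$ | None |
| Theorem 5 | Sorted penalty, $m\ge2$ | $n^{\beta(\gamma)+o(1)}$ |

## B Technical Details

### B.1 Preliminaries

**Privacy accounting** (Bun & Steinke, 2016). Adaptive queries with sensitivities $\Delta_t$ and Gaussian noise of variance $\sigma^2$ satisfy $\xi$-zCDP with $\xi=\sum_t\Delta_t^2/(2\sigma^2)$. This implies $(\xi+2\sqrt{\xi\log(1/\delta)},\delta)$-DP.

**Sorted proximal map** (Bogdan et al., 2015; Brzyski et al., 2019). Let $a_1\ge\dots\ge a_n$ be the sorted row norms of $U$. Let $\pi(a)$ be the positive part of the Euclidean projection of $(a_i-\gamma\lambda_i)_i$ onto the nonincreasing sequences. For $H$ as in Theorem 5, $\operatorname{prox}_{\gamma H}$ keeps each row's direction and replaces its norm $a_i$ by $\pi_i(a)$.

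The projection averages over consecutive blocks. It is constant exactly when all initial partial sums of the centered input are nonpositive. Extended to unsorted inputs by permutation, $\pi$ is continuous and piecewise affine. On each piece, its linear part averages over disjoint blocks and vanishes elsewhere. Also $0\le a_i-\pi_i(a)\le\gamma\lambda_1$, because $a-\pi(a)$ is a subgradient at $\pi(a)$ of the sorted norm with weights $\gamma\lambda$.

### B.2 Proof of Theorem 2

**Part (i).** Fix a history. Let $E_t$ consist of the replaced index and all indices with $c_i^{(t)}\ne c_i'^{(t)}$. Outside $E_t$, the inputs to $\mathcal H_s$ agree. Restricted to those rows, the two selected sets are initial segments of the same ordering, with lengths in $[s-|E_t|,s]$. They therefore differ in at most $|E_t|$ such rows, which gives $|E_{t+1}|\le2|E_t|$.

Since $|E_0|=1$ and each run has at most $s$ nonzero rows, $|E_t|\le\min\{2^t,2s+1\}\le3w_t$. Thus $\Delta_t\le6C_Bw_t$, and composition gives the claim.

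**Part (ii).** Implicit constants may depend on $\gamma$. Since $m=1$, the map $\mathcal P_r$ is the identity. The *score* of row $i$ at step $t$ is $|\theta c_i^{(t)}+\gamma r_i^{(t)}|$, and its gradient is $g_i^{(t)}=c_i^{(t)}-r_i^{(t)}$. We first prescribe ideal residuals, and then build data on which the noisy algorithm follows them.

*Step 1: a doubling schedule.* Put

$$k=\lfloor\log_2s\rfloor,\qquad\eta=\frac\theta{4T},\qquad a_l=1+\frac\theta2-l\gamma\eta.$$

Then $a_l\ge1+\theta/4$ for $l\le T$. There are three kinds of scheduled rows, at most $3s$ in total.

- The *target* has $x=0$. Its response is $2/\gamma$ in $D$ and $0$ in $D'$.
- For $1\le j\le k+1$, the *group* $I_j$ has $2^{j-1}$ rows. Their residual is $1/2$ before step $j-1$ and $-1/\gamma$ at step $j-1$. For $j\le k$, it is $a_0/\gamma$ at step $j$ and $a_{l-1}-\eta$ at step $j+l$, $l\ge1$. For $j=k+1$, it is $-1$ after step $k$.
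- There are $s-1$ *fillers*. Their residual is $2/\gamma$ at step $0$ and then $2$ until retirement. It is $-2\theta/\gamma$ at retirement and $0$ afterwards. Exactly $2^{t-1}$ fillers retire at each step $1\le t\le k$.

Assume that all other rows have score at most $1/2$. We claim that at step $t$, with $j=\min\{t,k\}$, both runs select the $s-2^j$ unretired fillers. In addition, $D$ selects the target and $I_1,\dots,I_j$, whereas $D'$ selects $I_{j+1}$.

If the claim holds before step $t$, the scores at step $t$ are as follows.

| Rows | Score under $D$ | Score under $D'$ |
|---|---|---|
| Unretired fillers | $2$ | $2$ |
| Retiring or retired fillers | $0$ | $0$ |
| Target | $\ge2$ | $0$ |
| $I_i$, $i<t$, $i\le k$ | $a_{t-i}$ | $\le\gamma a_0\le1-\theta/2$ |
| $I_t$, if $1\le t\le k$ | $a_0$ | $a_0-\theta=1-\theta/2$ |
| $I_{j+1}$ | $\le1$ | $1$ |
| Later groups | $\gamma/2$ | $\gamma/2$ |

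Each claimed set has exactly $s$ rows, and its scores exceed all other scores in that run by at least $\theta/4$. This proves the claim.

For $j\le k$, the gradients of $I_j$ always have magnitude at least $\eta$. They have the same sign in both runs through step $j$. Afterwards they equal $\eta$ under $D$ and are negative under $D'$. At step $t\ge1$, the number of these rows with opposite signs is therefore

$$d_t=2^{\min\{t-1,k\}}-1,\qquad\text{and}\quad d_t\ge w_t/4\ \text{ for }t\ge2.\tag{6}$$

Set $d_0=0$.

*Step 2: realizing the schedule.* Let

$$\omega=\theta/2,\qquad h=\frac1{4T},\qquad n_c=\Big\lfloor\frac n{2p}\Big\rfloor,\qquad\chi=\sqrt{\omega\rho/n_c}\asymp\sqrt T.$$

Multiplying $Y$, $C_B$ and $\sigma$ by a common factor rescales all iterates, so we may assume $C_B=\chi h\asymp T^{-1/2}$. For integers $v$ define

$$\psi(v)=h(1-\omega v)\quad(v\le0),\qquad\psi(v)=h(1-\omega)^v\quad(v\ge0).$$

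The map $\Psi(z)=z-\omega\max\{-h,\min\{z,h\}\}$ is $1$-Lipschitz, and $\Psi(\psi(v))=\psi(v+1)$.

Index the features by $j\in\{-2,\dots,T\}$ and one further symbol $*$. For each $j$, include $n_c$ *clock* records with $x=\chi e_j$ and $y=\psi(-j)$. Denote their residual by $z_j^{(t)}$. While they are unselected, their own contribution to (1) changes this residual to $\Psi(z_j^{(t)})$. Its ideal value is thus $\psi(t-j)\in(0,1/4]$.

Let $b_0,\dots,b_3$ be the coefficients of the polynomial $(1-z)^2(1-(1-\omega)z)$. The function $\psi$ is affine on $v\le1$ and geometric on $v\ge0$. At $v=2$ it exceeds its affine continuation by $h\omega^2$. Hence

$$\sum_{l=0}^3b_l\,\psi(v-l)=h\omega^2\,\mathbb I\{v=2\}.$$

All scheduled residuals are bounded by $2/\gamma$. Shifting this identity shows that each schedule can be written, for $0\le t<T$, as

$$\sum_{j=-2}^T\mu_j\psi(t-j)\qquad\text{with }|\mu_j|\lesssim T.$$

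Give each group or filler row the features $x_j=\chi\mu_j$ and the response $y=\sum_j\mu_j\psi(-j)$. These features have norm $\mathcal O(T^2)$. Choose $\Lambda\asymp T^2$ larger than all these norms and larger than $2C_B/\eta$. Set $x_*=\Lambda$ on $I_1,\dots,I_k$ and $x_*=0$ elsewhere. The actual residual of a group or filler row is then

$$\sum_j\mu_jz_j^{(t)}-x_*B_*^{(t)}.\tag{7}$$

At most $n/2+3s\le n$ records have been used. Let the rest be $(0,0)$. By (4),

$$\|X\|_{\rm op}^2\le\omega\rho+6s\Lambda^2<\theta\rho=\rho-n,$$

so (2) holds.

*Step 3: stability under noise.* With probability at least $1-\zeta$, every noise entry has magnitude at most $\nu=\sigma\sqrt{2\log(2Tp/\zeta)}$. Work on this event, in either run, and suppose that the selections before step $t$ are those of Step 1.

In each step, the noise and the scheduled rows move each coordinate of $B$ by at most $(3sC_B+\nu)/\rho$. Put $E=T(3sC_B+\nu)/\rho$. Since $\Psi$ is $1$-Lipschitz, for $\tau\le t$ we have

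$$|z_j^{(\tau)}-\psi(\tau-j)|\le\chi E,\qquad|B_*^{(\tau)}|\le E.$$

By (7), every residual up to step $t$ differs from its ideal value by

$$\mathcal O(T^{5/2}E)=\mathcal O\big(T^3(s+\nu/C_B)/n\big).$$

This is at most $\eta/4$ by (4), if $A$ is large enough. Because (3) takes convex combinations, the hidden values and scores also have errors at most $\eta/4$. The score gap is $\theta/4$, so the selection at step $t$ is as planned. By induction this holds at every step.

The gradients of $I_1,\dots,I_k$ have errors at most $\eta/2$. They keep their ideal signs and have magnitude at least $\eta/2$. Their clipped contributions are therefore exactly $C_B\operatorname{sign}(g_i)x_i/\|x_i\|$.

*Step 4: the tests.* On the event of Step 3, $\rho(B_*^{(t)}-B_*^{(t+1)})$ equals $Q_t+N_*^{(t)}$ under $D$ and $Q_t'+N_*^{(t)}$ under $D'$, where $Q_t$ and $Q_t'$ are deterministic. Since $\Lambda/\|x_i\|\ge1/\sqrt2$ on $I_1,\dots,I_k$,

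$$Q_t-Q_t'\ge\sqrt2\,C_Bd_t.$$

The terms with $t\ge2$ make up at least one third of $\sum_{t<T}w_t^2$, and likewise of $\sum_{t<T}w_t$. By (6), $\|Q-Q'\|\ge C_BW/5$. The midpoint test between the two Gaussian means has error $\Phi(-\|Q-Q'\|/(2\sigma))$, and the exceptional event adds at most $\zeta$.

If $T\ge2\lceil\log_2s\rceil$, then $\sum_{t<T}w_t\ge sT/2$, and so $\sum_t(Q_t-Q_t')\ge C_BsT/18$. The statistic $-\rho B_*^{(T)}$ is the sum of the increments above, whose total noise has variance $T\sigma^2$. Its midpoint test gives the second bound. ∎

### B.3 Proof of Theorem 3

Let $\varsigma$ be the logistic function and $F_1=F_2=1,F_3,\dots$ the Fibonacci numbers. Put $a_{ij}=(2y_{ij}-1)c_{ij}$. Before thresholding, each coordinate is updated by

$$a\mapsto a+\gamma\varsigma(v-a),\qquad v=(1-2y_{ij})(B^\top x_i)_j.\tag{8}$$

This map preserves nonnegativity and has derivative in $(0,1)$.

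**Upper bound.** By induction, each unreplaced row has $a_i\ge a_i'$ or $a_i\le a_i'$ coordinatewise. Indeed, (8) preserves order, and a row reset to zero is comparable with any nonnegative row. Call a differing row *high* in the first case and *low* in the second. Let $P_t-1$ and $M_t-1$ be their numbers, so that $P_0=M_0=1$.

Let $S,S'$ be the sets selected at step $t$. Suppose that $i\in S\setminus S'$ is neither high nor replaced, and that $j\in S'\setminus S$ is neither low nor replaced. Then $i$ outranks $j$ under $D$. Passing to $D'$ cannot lower the score of $i$ or raise that of $j$, so $i$ also outranks $j$ under $D'$. This is a contradiction.

Up to exchanging the runs, $S\setminus S'$ therefore contains only high rows and the replaced row. No new high row appears, and at most $|S'\setminus S|=|S\setminus S'|\le P_t$ new low rows appear. Thus $P_{t+1}\le P_t$ and $M_{t+1}\le M_t+P_t$, or the same holds with $P$ and $M$ exchanged. Induction gives

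$$\max\{P_t,M_t\}\le F_{t+2},\qquad P_t+M_t\le F_{t+3}.$$

Hence $\Delta_t\le2C_B\min\{F_{t+3},2s+1\}$.

**Lower bound.** Let all labels equal $1$ and all linear predictors be multiples of the all-ones vector. Each hidden row is then described by one number $a$. By Lemma B.1, we may choose $v$ in (8) freely for each record and step.

For $0\le\tau<t$ let $f_\tau=3^{\tau-t}\gamma$. We maintain that all values are below $f_\tau$ before step $\tau$. Below, "above" means in $(f_\tau,3f_\tau)$.

As $v$ varies, the updated value sweeps $(a,a+\gamma)$. The difference between the runs keeps its sign and stays smaller than $f_\tau$. So any row can be placed below $f_\tau$ in both runs, or above it in both. An agreeing row can be placed exactly at $f_\tau$. A high row, or the replaced row, can be placed above under $D$ and below under $D'$.

If $P_\tau+M_\tau-1\le s$, make the following *growth step*. Place:

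- the high rows and the replaced row above under $D$ only;
- the low rows above in both runs;
- $P_\tau$ agreeing rows exactly at $f_\tau$;
- $s-(P_\tau+M_\tau-1)$ other agreeing rows above;
- all remaining rows below.

This needs $s+P_\tau\le2s$ rows. Run $D$ selects its $s$ rows above the level. Run $D'$ selects its $s-P_\tau$ rows above the level and the $P_\tau$ rows at the level. The latter become low, with values $0$ and $f_\tau$. All previously differing rows keep their types.

Alternate this step with its mirror image. The $j$-th growth step is possible if $F_{j+2}-1\le s$, and it creates $F_{j+1}$ differing rows. Take the largest possible $j\le t$, so that $F_{j+1}\gtrsim\min\{\varphi^t,s\}$. During the first $t-j$ steps, keep the runs identical and all rows below the level. Then perform the $j$ growth steps.

At time $t$, set all linear predictors to zero. Apply Lemma B.1 with $L=C_B/\sqrt m$, with sign $1$ on the last generation and $0$ elsewhere. Clipping is inactive, and

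$$\Delta_t\ge F_{j+1}\frac{C_B}{\sqrt2}\{\varsigma(\gamma/3)-\varsigma(0)\}\gtrsim\gamma\,C_B\min\{\varphi^t,s\}.\qquad∎$$

### B.4 Proof of Theorem 4

**Sufficiency.** A row-separable proximal map is nonexpansive in each row, and hence in $\|\cdot\|_{2,1}$. The scalar sorted map is $\ell_1$-nonexpansive by Lemma B.4. Induction in (3) gives the claim.

**Necessity.** *Step 1: a two-point inequality.* For constant input $R$, the Frobenius contraction (3) converges to its fixed point $\operatorname{prox}_H(R)$. Thus $\operatorname{prox}_H$ is nonexpansive in $\|\cdot\|_{2,1}$. It is a Lipschitz gradient map, so its Jacobian is symmetric almost everywhere. By duality it is also nonexpansive in $\|\cdot\|_{2,\infty}$. By homogeneity, the same holds for $\operatorname{prox}_{\lambda H}$ for every $\lambda>0$.

Apply Lemma B.2 to the function $H(U)+H(V)$ and the set $\{\|U-V\|_{2,\infty}\le2\tau\}$. If $\Pi_\tau$ projects each row onto the ball of radius $\tau$, we obtain

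$$H(M+\Pi_\tau Z)+H(M-\Pi_\tau Z)\le H(M+Z)+H(M-Z)\quad\text{for all }M,Z.\tag{9}$$

*Step 2: a level-set formula.* Write $c_i=\|c_i\|u_i$ with unit vectors $u_i$. Let $u_S$ have rows $u_i$ on $S$ and zero elsewhere. We claim that

$$H(C)=\int_0^\infty H\big(u_{\{i:\|c_i\|>v\}}\big)\,dv.\tag{10}$$

Let $S$ be the row support of $C\ne0$ and $a$ its smallest nonzero row norm. Put $C_0=C-au_S$ and $\psi(\lambda)=H(C_0+\lambda u_S)$. Taking $M=Z=C_0+\lambda u_S$ and $\tau=\lambda$ in (9) gives

$$\psi(2\lambda)+\psi(0)\le2\psi(\lambda)\qquad(\lambda>0).$$

The convex function $\psi$ is therefore affine on $[0,\infty)$. Its slope is $\lim_{\lambda\to\infty}\psi(\lambda)/\lambda=H(u_S)$. Hence $H(C)=H(C_0)+aH(u_S)$, and induction on $|S|$ proves (10).

*Step 3: one response.* By symmetry, $H(u_S)=f_{|S|}$ depends only on $|S|$. Formula (10) gives $H(c)=\sum_k\lambda_k|c|_{(k)}$ with $\lambda_k=f_k-f_{k-1}$. Averaging the vectors $(\mathbf 1_{k-1},\pm1,0,\dots)$ shows that $\lambda_k\ge0$. Averaging $(\mathbf 1_{k-1},1,0,\dots)$ and $(\mathbf 1_{k-1},0,1,0,\dots)$ shows that $(\lambda_k+\lambda_{k+1})/2\le\lambda_k$. This proves (ii).

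*Step 4: several responses.* Fix $j\in S$ and unit vectors $u_i$. We show that

$$H(u_S)\ge H(u_{S\setminus j})+H(u_{\{j\}}).\tag{11}$$

Since $m\ge2$, there is a unit vector $z\perp u_j$. Let $u_j(\vartheta)=u_j\cos\vartheta+z\sin\vartheta$, and let $F(\vartheta)$ be $H(u_S)$ with $u_j$ replaced by $u_j(\vartheta)$. The function $F$ is Lipschitz, hence differentiable almost everywhere. Both sides of (11) are continuous along this circle, so we may assume that $F$ is differentiable at $0$.

In (9), take $M=u_S$, $Z=\varepsilon(u_S+e_jz^\top)$ and $\tau=\varepsilon$. Row $j$ of $M\pm Z$ equals $(1\pm\varepsilon)u_j(\pm\varepsilon)+\mathcal O(\varepsilon^2)$. The right side of (9) is thus

$$(1+\varepsilon)F(\varepsilon)+(1-\varepsilon)F(-\varepsilon)+\mathcal O(\varepsilon^2)=2F(0)+o(\varepsilon).$$

The map $\Pi_\varepsilon$ divides row $j$ of $Z$ by $\sqrt2$ and leaves the other rows unchanged. With $\varepsilon'=\varepsilon/\sqrt2$, formula (10) gives

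$$H(M+\Pi_\varepsilon Z)=(1+\varepsilon')F(\varepsilon')+(\varepsilon-\varepsilon')H(u_{S\setminus j})+\mathcal O(\varepsilon^2),$$

$$H(M-\Pi_\varepsilon Z)=(1-\varepsilon)F(-\varepsilon')+(\varepsilon-\varepsilon')H(u_{\{j\}})+\mathcal O(\varepsilon^2).$$

Inequality (9) now reads

$$(\varepsilon-\varepsilon')\{H(u_{S\setminus j})+H(u_{\{j\}})-F(0)\}\le o(\varepsilon),$$

which proves (11). The triangle inequality gives the reverse inequality. Hence $H(u_S)$ is additive in $S$, and (10) yields $H(C)=\sum_iH(e_ic_i^\top)$. ∎

### B.5 Proof of Theorem 5

**Upper bounds.** Let record $k$ be replaced, and let $V^{(t)}$ be $C^{(t)}-C'^{(t)}$ with row $k$ set to zero. Change the input of $\mathcal T$ first outside row $k$ and then in row $k$. The two parts of Lemma B.4 give

$$\|V^{(t+1)}\|_{2,\alpha}\le\theta\kappa_\alpha\|V^{(t)}\|_{2,\alpha}+\gamma\lambda_1.$$

Clipping is nonexpansive, so $\|q_t(D)-q_t(D')\|_F\le2C_B+L\|V^{(t)}\|_{2,1}$. Summing the geometric series and applying Hölder's inequality proves (ii). For $m=1$ we may take $\alpha=1$ and replace $\kappa_\alpha$ by $1$, which proves (i). Letting $1-1/\alpha$ decrease to $\beta(\gamma)$ gives the upper bound in (iii).

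**Lower bound.** The replaced record alone gives $\Delta_0(L)=2C_B$, which suffices if $\beta(\gamma)=0$. Otherwise fix $\alpha\in(1,2)$ with $\theta\kappa_\alpha>1$. We show that $\Delta_t(L)\gtrsim n^{1-1/\alpha}/\sqrt{\log n}$ for some $t,p=\mathcal O(\log n)$, with constants independent of $n$. We use two response coordinates and set $Y=0$. By Lemma B.1, the residuals may be prescribed freely.

*Step 1: available moves.* A *move* is specified by $b$ disjoint groups of rows, all of the same size, and unit vectors $u_i\in\mathbb R^2$. It is the linear map $\mathcal J$ that sends rows outside the groups to zero and acts inside them by

$$(\mathcal JV)_i=\theta\big(v_i-\langle v_i,u_i\rangle u_i+\bar f\,u_i\big).$$

Here $\bar f$ is the average of $\langle v_l,u_l\rangle$ over the group containing $i$. A move is $\theta$ times an orthogonal projection, so it does not increase $\|V\|_F$.

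For $t\ge1$, consider residual sequences that differ only in the first row of $R^{(0)}$. Let $\mathcal V_t$ be the closure of the set of resulting differences $C^{(t)}-C'^{(t)}$. Choosing $R^{(t)}=(M-\theta C'^{(t)})/\gamma$ shows that $V\in\mathcal V_t$ implies $\mathcal T(M+\theta V)-\mathcal T(M)\in\mathcal V_{t+1}$ for every $M$. By Lemma B.5,

$$V\in\mathcal V_t,\quad\|V\|_F\le\frac{\gamma}{32b\sqrt{\log(en)}}\quad\Longrightarrow\quad\mathcal JV\in\mathcal V_{t+1}.\tag{12}$$

*Step 2: a repeatable gain.* We use the standard tensor-power trick. By (5), there are $K$, $f$ and $g$ such that

$$a_i=(f_i^2+g_i^2)^{1/2},\qquad a_i^+=\theta(\bar f^2+g_i^2)^{1/2}$$

satisfy $\|a^+\|_\alpha=\Gamma\|a\|_\alpha$ with $\Gamma>1$. If a group of $K$ rows has norms $ca_i$, we can choose unit vectors with $\langle v_i,u_i\rangle=cf_i$. The move then produces norms $ca_i^+$. This choice is where the second response coordinate is needed.

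Index $K^k$ rows by $\{1,\dots,K\}^k$, and let $V_0$ have row norms $a^{\otimes k}$. In the $j$-th of $k$ moves, group the rows that differ only in their $j$-th index and choose the directions as above. The product $\mathcal W$ of these moves is a fixed linear map, and $\mathcal WV_0$ has row norms $(a^+)^{\otimes k}$. Thus $\|\mathcal WV_0\|_{2,\alpha}=\Gamma^k\|V_0\|_{2,\alpha}$.

The row norms of $V_0$ take at most $(k+1)^K$ values. Split $V_0$ according to these values and apply the triangle inequality. After rescaling, one piece $V_1$ has $N_1\ge1$ unit rows, all other rows zero, and

$$\|\mathcal WV_1\|_{2,\alpha}^\alpha\ge\Gamma^{k\alpha}(k+1)^{-K\alpha}N_1.$$

Let $z_1\ge z_2\ge\cdots$ be the row norms of $\mathcal WV_1$, and let $N_2$ maximize $iz_i^\alpha$. Then $\sum_iz_i^\alpha\le(1+k\log K)N_2z_{N_2}^\alpha$.

Apply one more move, with the largest $N_2$ rows as its only group and each $u_i$ pointing along its row. Exactly $N_2$ nonzero rows remain, with a common norm $\varepsilon\ge\theta z_{N_2}$. Fix $k$ so large that

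$$N_2\varepsilon^\alpha\ge2N_1.\tag{13}$$

The Frobenius norm has not increased, so $N_2\varepsilon^2\le N_1$. Hence $\varepsilon<1$ and $N_2>2N_1$. Call these $k+1$ moves a *cycle*.

*Step 3: iteration.* A cycle works for any directions of its $N_1$ input rows, because each row can be rotated together with its vectors $u_i$. It can also be run on many disjoint copies at once by merging corresponding groups. Merging leaves the averages unchanged and keeps $b\le K^k$.

Suppose that the difference has $n_j\ge N_1$ nonzero rows, all of norm $\delta_j$, and that $n_jK^k\le n$. Running $\lfloor n_j/N_1\rfloor$ copies of the cycle gives

$$n_{j+1}=N_2\lfloor n_j/N_1\rfloor\ge\frac{N_2}{2N_1}\,n_j,\qquad\delta_{j+1}=\varepsilon\delta_j.$$

Thus $n_j$ grows geometrically, and $n_j\delta_j^\alpha$ does not decrease by (13).

To start, let

$$\delta=\min\Big\{\frac{\gamma}{32K^k\sqrt{\log(en)}},\ \frac{C_B}{2L}\Big\}.$$

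Take $R'^{(0)}=0$, and let $R^{(0)}$ have first row $(\lambda_1+\delta/\gamma)e_1$ and all other rows zero. The resulting difference has one nonzero row, of norm $\delta$. One averaging move gives $n_0=N_1$ and $\delta_0=\theta\delta/N_1$. The Frobenius norm never exceeds $\delta$, so (12) applies to every move.

Stop when $n_j>n/K^k$. This gives $t=\mathcal O(\log n)$ and $V\in\mathcal V_t$ with

$$\|V\|_{2,1}=n_j\delta_j\ge n_j^{1-1/\alpha}\delta_0\gtrsim n^{1-1/\alpha}/\sqrt{\log n}.$$

*Step 4: the query.* Replace $V$ by an attained difference close enough that this bound persists and all row norms are at most $2\delta$. Set $R^{(t)}=C'^{(t)}$. Then $q_t(D')=0$ and $q_t(D)=\sum_ix_iv_i^\top$, with no clipping.

One of the two response coordinates, say $l$, has $\sum_i|v_{il}|\ge\|V\|_{2,1}/2$. Use the signs of the $v_{il}$ in Lemma B.1. With $p=2t+3$, this gives $\Delta_t(L)\ge L\|V\|_{2,1}/(2\sqrt2)$. Letting $1-1/\alpha$ increase to $\beta(\gamma)$ completes the proof. ∎

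### B.6 Technical Lemmas

**Lemma B.1.** *For each of finitely many records, prescribe a sign $\varepsilon_i\in\{-1,0,1\}$ and vectors $z_i^{(0)},\dots,z_i^{(t)}$ in a common $d$-dimensional subspace of $\mathbb R^m$. If $p\ge d(t+1)+1$, there are features with $\|x_i\|\le L$ and first coordinate $\varepsilon_iL/\sqrt2$, and matrices $B^{(\tau)}$ of rank at most $d$, such that $B^{(\tau)\top}x_i=z_i^{(\tau)}$.*

*Proof.* In coordinates for the subspace, take $x_i=(\varepsilon_iL/\sqrt2,z_i^{(0)}/\Omega,\dots,z_i^{(t)}/\Omega,0)$ with $\Omega$ large. Let $B^{(\tau)\top}$ select the block containing $z_i^{(\tau)}$ and multiply it by $\Omega$. ∎

**Lemma B.2** (Brezis, 1973)**.** *Let $G$ be a finite convex function on a Euclidean space, and let $Q$ be a closed convex set with projection $\Pi$. If $\operatorname{prox}_{\lambda G}(Q)\subset Q$ for all $\lambda>0$, then $G(\Pi Z)\le G(Z)$ for all $Z$.*

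*Proof.* Put $A=\Pi Z$ and $A_\lambda=\operatorname{prox}_{\lambda G}(A)\in Q$. The subgradient and projection inequalities give

$$\lambda\{G(Z)-G(A_\lambda)\}\ge\langle A-A_\lambda,Z-A\rangle+\|A-A_\lambda\|^2\ge0.$$

As $\lambda\to0$, we have $A_\lambda\to A$. ∎

**Lemma B.3.** *The function $\alpha\mapsto\kappa_\alpha$ is continuous and strictly decreasing on $[1,2]$, with $\kappa_1=\sqrt2$ and $\kappa_2=1$.*

*Proof.* Subadditivity, Jensen's inequality and the power-mean inequality give

$$\sum_i(\bar f^2+g_i^2)^{\alpha/2}\le\sum_i(|f_i|^\alpha+|g_i|^\alpha)\le2^{1-\alpha/2}\sum_i(f_i^2+g_i^2)^{\alpha/2}.$$

Thus $\kappa_\alpha\le2^{1/\alpha-1/2}$. Taking $f=xe_1$ and $g=\sqrt{1-x^2}\,e_1$ gives

$$\kappa_\alpha^\alpha\ge(1-x^2)^{\alpha/2}+(K-1)(x/K)^\alpha.$$

With $K=2$ and small $x>0$, this shows $\kappa_\alpha>1$ for $\alpha<2$. With $x=1/\sqrt2$ and large $K$, it shows $\kappa_1=\lim_{\alpha\downarrow1}\kappa_\alpha=\sqrt2$. The two bounds also give $\kappa_2=\lim_{\alpha\uparrow2}\kappa_\alpha=1$.

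For fixed $K$, the inner supremum in (5) is the norm of the linear map $(f,g)\mapsto(\bar f\mathbf 1,g)$ on $\ell_\alpha(\mathbb C^2)$, since replacing complex entries by their moduli cannot decrease the ratio. By the Riesz–Thorin theorem for mixed norms (Benedek & Panzone, 1961), the logarithm of such a norm is convex in $1/\alpha$. So $\log\kappa_\alpha$ is convex in $1/\alpha$, and therefore continuous in the interior. It vanishes at $\alpha=2$ and is positive elsewhere, so it is strictly monotone. ∎

**Lemma B.4.** *Let $\mathcal T$ be as in Theorem 5.*

*(a) The map $\mathcal T$ is $\kappa_\alpha$-Lipschitz in $\|\cdot\|_{2,\alpha}$. If $m=1$, it is $\ell_1$-nonexpansive.*

*(b) If $U$ and $U'$ differ only in row $k$, then $\sum_{i\ne k}\|\mathcal T(U)_i-\mathcal T(U')_i\|\le\gamma\lambda_1$.*

*Proof.* (a) Since $\mathcal T$ is Lipschitz, it suffices to bound its derivative almost everywhere. Write the input rows as $a_iu_i$ with $\|u_i\|=1$. Write a perturbation as $f_iu_i+g_i$ with $g_i\perp u_i$. On each block of $\pi$, the derivative sends it to $\bar fu_i+(\pi_i/a_i)g_i$. Outside the blocks it gives zero. Since $0\le\pi_i/a_i\le1$, the bound follows from (5). If $m=1$, then $g_i=0$, and averaging contracts the $\ell_1$ norm.

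(b) The other rows depend on row $k$ only through $a_k$. Increase $a_k$ at unit speed. While $k$ lies in a block of size $b$, the other rows move at total speed $(b-1)/b$, which equals the derivative of $a_k-\pi_k$. While $k$ lies in no block, they do not move and that derivative is $1$. Their total movement is at most $\gamma\lambda_1$, because $a_k-\pi_k\in[0,\gamma\lambda_1]$. ∎

**Lemma B.5.** *Use the weights of Theorem 5(iii). If $\mathcal J$ is a move with $b$ groups and $\|V\|_{2,\infty}\le\delta:=\gamma/(32b\sqrt{\log(en)})$, then $\mathcal JV$ is a limit of matrices of the form $\mathcal T(M+\theta V)-\mathcal T(M)$.*

*Proof.* Let the groups have size $N$. Give $M$ the rows $l\Omega u_i$ on the $l$-th group and zero elsewhere, and let $\Omega\to\infty$. On that group, $M+\theta V$ has row norms

$$l\Omega+\theta\langle v_i,u_i\rangle+o(1).$$

For large $\Omega$, each group occupies $N$ consecutive positions among the first $bN$ ranks. The monotone projection then acts separately on each group and on the remaining rows. The remaining rows have norm at most $\delta\le\gamma\lambda_n$, so they are sent to zero.

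Within a group, the centered row norms sum to zero and have magnitude at most $2\delta+o(1)$. Their $j$-th partial sum is therefore at most $(2\delta+o(1))\min\{j,N-j\}$. Consecutive weights among the first $bN$ differ by at least $d=1/(2bN\sqrt{\log(en)})$. So the $j$-th partial sum of the group's centered weights $\gamma\lambda_i$ is at least

$$\gamma d\,j(N-j)/2\ge4\delta\min\{j,N-j\}.$$

By the criterion in Section B.1, the projection is constant on the group.

If $\bar\lambda$ is the group's mean weight, each of its output rows has norm $l\Omega+\theta\bar f-\gamma\bar\lambda+o(1)$. The direction of row $i$ is

$$u_i+\frac{\theta(v_i-\langle v_i,u_i\rangle u_i)}{l\Omega}+\mathcal O(\Omega^{-2}).$$

Subtracting the corresponding row $(l\Omega-\gamma\bar\lambda)u_i$ of $\mathcal T(M)$ leaves $(\mathcal JV)_i+o(1)$. ∎
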